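\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Limits of the response surface transformation for enzyme inhibition models with one active form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schorning, Dette, Kettelhake and M\"oller obtained optimal designs for non-competitive enzyme inhibition by changing the predictors so that the linearised model becomes an incomplete response surface model. We study how far this method extends among rate laws whose reciprocal is a positive constant plus finitely many positive power terms. Every change of predictors which preserves their number is admitted.

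If the unknown parameters are a velocity constant and one scale constant per ligand, we give a necessary and sufficient condition for any number of ligands. For one substrate and one inhibitor exactly four families of models satisfy it. Only the non-competitive model, possibly with Hill exponents and repeated sites, can be transformed one concentration at a time. If instead all coefficients are unknown, the exponents are integers and there are at least two ligands, we decide the question for almost all parameter values. For the standard four-parameter model of mixed inhibition no transformation exists unless its two inhibition constants coincide.
\end{abstract}

\section{Introduction}\label{sec1}

The non-competitive inhibition model
\begin{equation}\label{nc}
\eta=\frac{V S}{(K_m+S)(1+I/K_{ic})}
\end{equation}
relates the velocity of an enzyme reaction to the concentrations $S$ of a substrate and $I$ of an inhibitor. It belongs to a long list of rate laws, each reflecting a different binding mechanism [see Segel (1993)]. Optimal designs for such models have mostly been derived case by case. Bogacka et al.\ (2011) gave closed forms for $D$-optimal designs in models with three and four parameters, and Chen et al.\ (2017) studied maximin designs. General tools for several predictors were developed by Dette et al.\ (2020).

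Schorning et al.\ (2017) observed that in the variables $x=S/(K_m+S)$ and $y=1/(1+I/K_{ic})$ the gradient of \eqref{nc} with respect to the parameters is a linear image of
\begin{equation}\label{cubic}
xy\,(1,x,y)^T .
\end{equation}
The design problem thus becomes one for an incomplete response surface model, that is, a linear model whose regression functions are monomials. They used this to find optimal designs for the individual parameters and remarked that the idea carries over to other inhibition models. As far as we know, it has not been determined to which ones.

The present paper addresses this question for mechanisms in which a single form of the enzyme is active. We first take as parameters a velocity constant and one scale constant per ligand. A transformation then exists if and only if the velocity is a product of integer powers of independent affine functions of the saturations, that is, the mean numbers of bound ligands. We turn this condition into explicit lists for two ligands, and for any number of ligands if each binds to the active form and binds at most once. We also find all models which are polynomial in the saturations themselves, as \eqref{nc} is. Finally we treat models in which every coefficient is unknown. The negative results hold for arbitrary transformations, even local, discontinuous and parameter dependent ones. They concern the method, and do not exclude explicit designs obtained by other means.

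The proofs regard the velocity as one cell probability of a finite exponential family, and the closest earlier work concerns families in which \emph{all} cell probabilities are simple functions of the mean. Building on Kapranov (1991), Huh (2014) showed that a rational maximum likelihood estimator is a product of powers of linear forms, and our Lemma \ref{lem1} is modelled on this result. Graf von Bothmer et al.\ (2010) classified the two-dimensional lattice families with rational cell probabilities. Clarke and Cox (2020) conjectured that the polynomial version of this property, strict linear precision, occurs only for products of simplices. Winter and Baumbach (2026) proved that only such products have polynomial barycentric coordinates. These results do not apply here, because we have information about just \emph{one} cell. The difference is real: in the parabolic competitive model of Section \ref{sec32} the velocity is linear in the mean, while the other probabilities are in general not even rational. Our main tool is a matrix Riccati equation, obtained from this one cell, which holds along rays in the space of means.

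Section \ref{sec2} defines the models and the admissible transformations. Section \ref{sec3} contains the general condition and the classification for one substrate and one inhibitor. Section \ref{sec4} deals with more ligands and more parameters. The theorems are proved in Section \ref{sec5}.

\section{A general inhibition model}\label{sec2}

Let $c=(c_1,\ldots,c_d)$ be the concentrations of $d$ ligands (substrates or inhibitors), varying in a design space $\mathcal S\subset(0,\infty)^d$ with non-empty interior. For each $i$ let $u_i$ be either $c_i/K_i$ or $K_i/c_i$. A \emph{term} is a function $w u^m=w u_1^{m_1}\cdots u_d^{m_d}$ with $w>0$ and $m\in\R^d$. We consider
\begin{equation}\label{model}
\eta(c,\theta)=\frac{V}{D(u)},\qquad D(u)=\sum_{m\in\A}w_m u^m,\qquad \theta=(V,K_1,\ldots,K_d)^T\in(0,\infty)^{d+1}.
\end{equation}
The finite set $\A\subset\R^d$ contains $0$ and spans $\R^d$, the weights $w_m>0$ are known, and $w_0=1$. Each term represents a form of the enzyme, and $m=0$ is the active one. Real exponents allow for Hill coefficients. With $u=K_m/S$ and $v=I/K_{ic}$, model \eqref{nc} corresponds to $D=(1+u)(1+v)$.

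Under independent normal errors with constant variance, a design $\xi$ has the information matrix
\[
M(\xi,\theta)=\int_{\mathcal S}\frac{\partial\eta}{\partial\theta}\Big(\frac{\partial\eta}{\partial\theta}\Big)^T d\xi .
\]
We call a model \emph{transformable} at $\theta$ if there are a non-empty open set $\mathcal U\subset\mathcal S$, a map $\psi:\mathcal U\to\R^d$, a non-singular matrix $A(\theta)$ and a vector $f$ of monomials in $d$ variables (with non-negative integer exponents) such that
\begin{equation}\label{def}
\frac{\partial\eta(c,\theta)}{\partial\theta}=A(\theta)f(\psi(c)),\qquad c\in\mathcal U .
\end{equation}
For designs on $\mathcal U$ we then have $M(\xi,\theta)=A(\theta)\tilde M(\tilde\xi)A^T(\theta)$, where $\tilde M(\tilde\xi)$ is the information matrix of the image design in the linear model $f$. This is the identity on which the method rests. No regularity of $\psi$ is assumed. The number of predictors has to be preserved, since otherwise the gradient itself could serve as $\psi$.

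Put $t_i=\log u_i$ and
\[
p_m=\frac{w_m u^m}{D(u)},\qquad g=p_0=\frac1D,\qquad \mu=\nabla_t\log D=\sum_{m\in\A}m\,p_m .
\]
The $p_m$ form an exponential family with mean $\mu$ and positive definite covariance matrix $\Sigma=\partial\mu/\partial t$. The map $t\mapsto\mu$ is an analytic diffeomorphism of $\R^d$ onto the interior $\Omega$ of the convex hull of $\A$ [see Brown (1986), Chapter 3]. Hence every function of $u$ is also a function of $\mu$. We call $\mu_1,\ldots,\mu_d$ the \emph{saturations}. In model \eqref{nc} they are $1-x$ and $1-y$. Since $\partial\eta/\partial V=g$ and $\partial\eta/\partial K_i=\pm(V/K_i)g\mu_i$, the gradient of \eqref{model} is a non-singular linear image of
\begin{equation}\label{grad}
g\,(1,\mu_1,\ldots,\mu_d)^T .
\end{equation}

\section{Existence of a nonlinear transformation}\label{sec3}

\subsection{A necessary and sufficient condition}\label{sec31}

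The first result replaces the search through all maps $\psi$ by a property of the single function $g$. It shows in particular that transformability of \eqref{model} depends on neither $\theta$ nor $\mathcal S$.

\begin{theorem}\label{thm1}
Model \eqref{model} is transformable if and only if
\begin{equation}\label{prod}
g=C\prod_{j=1}^r(1-a_j^T\mu)^{b_j}
\end{equation}
with $C>0$, linearly independent vectors $a_1,\ldots,a_r\in\R^d$ and non-zero integers $b_1,\ldots,b_r$. In this case $\psi$ can be chosen as a diffeomorphism of $(0,\infty)^d$ onto an open set. Moreover, in every representation \eqref{def} one component of $f(\psi(c))$ is proportional to $\eta$.
\end{theorem}

The direct analogue of the transformation leading to \eqref{cubic} uses the saturations as predictors. By \eqref{grad} it yields a polynomial regression model precisely when $g$ is a polynomial in $\mu$.

To describe these cases, consider a finite set of \emph{states} $\sigma$, divided into classes $G$. Each state carries a term $M_\sigma$ with exponent $m_\sigma$ and an integer $b_\sigma\ge0$, where $k_G=\sum_{\sigma\in G}b_\sigma\ge1$. Put
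\[
x_\sigma=M_\sigma\Big/\sum_{\tau\in G}M_\tau\qquad(\sigma\in G).
\]

\begin{theorem}\label{thm2}
In model \eqref{model}, $g$ is a polynomial in $\mu$ if and only if $g$ is proportional to $\prod_\sigma x_\sigma^{b_\sigma}$ for a system of states with the following property.
\begin{itemize}
\item[(I)] If $\sum_\sigma\lambda_\sigma m_\sigma=0$ and $\sum_{\sigma\in G}\lambda_\sigma=0$ for every class $G$, then $\lambda_\sigma=0$ for all $\sigma$ with $b_\sigma>0$.
\end{itemize}
\end{theorem}

Thus the enzyme must behave as if it had independent sites, $k_G$ identical ones in class $G$, and were active when exactly $b_\sigma$ of them are in state $\sigma$.

\subsection{One substrate and one inhibitor}\label{sec32}

For $d=2$ all solutions of \eqref{prod} can be listed.

\begin{theorem}\label{thm3}
Let $d=2$. Model \eqref{model} is transformable if and only if, up to a constant factor, $D$ is one of
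\begin{enumerate}
\item[(i)] $(1+H)^k$,
\item[(ii)] $(1+U)^k(1+W)^l$,
\item[(iii)] $(1+U+W)^{k+l}/U^l$,
\item[(iv)] $\big((1+U)^n+W\big)^k$.
\end{enumerate}
Here $k,l\ge1$ and $n\ge2$ are integers, $U$ and $W$ are terms with linearly independent exponents, and $H$ is a sum of terms whose exponents lie on a line not containing $0$.
\end{theorem}

The transformations are as follows. In case (i), $x$ is an affine function of $\mu$, and $y$ is any linear function of $\mu$ such that $1,x,y$ are linearly independent.
\begin{equation}\label{table}
\begin{array}{c|c|c|c}
 & x & y & f^T\\ \hline
\text{(i)} & 1/(1+H) & \text{linear in }\mu & x^k(1,x,y)\\
\text{(ii)} & 1/(1+U) & 1/(1+W) & x^ky^l(1,x,y)\\
\text{(iii)} & 1/(1+U+W) & Ux & x^ky^l(1,x,y)\\
\text{(iv)} & 1/(1+U) & 1/(1+Wx^n) & x^{nk}y^k(1,y,xy)
\end{array}
\end{equation}
Family (i) contains competitive inhibition $D=1+u+uv$, uncompetitive inhibition $D=1+u+v$ and parabolic competitive inhibition $D=1+u(1+v+\gamma v^2)$. Family (iv) contains the uncompetitive model $D=u+(1+v)^2$ with two inhibitor sites.

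The transformation of Schorning et al.\ (2017) acts on $S$ and $I$ separately, so that a rectangular design space remains rectangular. This feature is essentially confined to their model.

\begin{corollary}\label{cor1}
Let $d=2$. Model \eqref{model} is transformable by a map $\psi(c)=(\psi_1(c_1),\psi_2(c_2))$ if and only if
\[
D=(1+w_1u_1^{\alpha_1})^k(1+w_2u_2^{\alpha_2})^l
\]
with $w_1,w_2>0$, $\alpha_1,\alpha_2\neq0$ and integers $k,l\ge1$.
\end{corollary}

\textbf{Proof.} Sufficiency follows from \eqref{table}. Conversely, by the last part of Theorem \ref{thm1}, $D$ is a product of a function of $u_1$ and a function of $u_2$. This holds on an open set and hence everywhere. The convex hull of $\A$ is therefore a rectangle with sides parallel to the axes. In (i), (iii) and (iv) it is a triangle. In (ii) it is a parallelogram with sides parallel to the exponents of $U$ and $W$. \hfill$\Box$

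\begin{corollary}\label{cor2}
Let $\gamma>0$ be known. The mixed model $D=1+u+v+\gamma uv$ is transformable only for $\gamma=1$. The parabolic non-competitive model $D=(1+u)(1+v+\gamma v^2)$ is transformable only for $\gamma=1/4$. The competitive model with substrate inhibition, $D=1+u+uv+\gamma/u$, is never transformable.
\end{corollary}

\textbf{Proof.} In the first two models the convex hull of $\A$ is a rectangle, so only (ii) is possible, and comparing coefficients gives $\gamma$. In the third, $0$ is not a vertex of the convex hull. This leaves (iii), which has at least six terms. \hfill$\Box$

\section{Models with more ligands or more parameters}\label{sec4}

\subsection{Ligands which bind at most once}\label{sec41}

Let $e_1,\ldots,e_d$ be the unit vectors and assume
\begin{equation}\label{single}
\{0,e_1,\ldots,e_d\}\subset\A\subset\{0,1\}^d,\qquad w_{e_1}=\cdots=w_{e_d}=1 .
\end{equation}
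The second condition only fixes the meaning of the $K_i$. The other weights are arbitrary and describe cooperativity. Let $\Gamma$ be the graph in which $i\ne j$ are joined if the two ligands exclude each other, that is, $e_i+e_j\notin\A$. Let $I_\Gamma(u)=\sum_J\prod_{i\in J}u_i$, summed over all independent sets $J$ of $\Gamma$. The equation $D=I_\Gamma$ says that exclusion is the only interaction between ligands.

A graph is chordal if it has no induced cycle of length four or more. Its vertices can then be ordered so that the set $N_i$ of earlier neighbours of each vertex $i$ is a clique [see Lauritzen (1996), Chapter 2]. For non-empty sets $J$ of vertices put
\[
b_J=\#\{i:N_i\cup\{i\}=J\}-\#\{i:N_i=J\}.
\]
By \eqref{chordal} below, these numbers do not depend on the ordering.

\begin{theorem}\label{thm4}
Under \eqref{single}, model \eqref{model} is transformable if and only if $D=I_\Gamma$, the graph $\Gamma$ is chordal, and the indicator vectors of the sets $J$ with $b_J\ne0$ are linearly independent.
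\end{theorem}

In this class any cooperativity rules out a transformation, and exclusion alone can do so too. For the path $1-2-3-4$ the sets are $\{1,2\},\{2,3\},\{3,4\},\{2\},\{3\}$. They give five vectors in $\R^4$, so the model is not transformable. If a fifth ligand excluding all others is added, it joins each of the five sets. The vectors become independent, and the larger model is transformable.

The link between chordality and closed formulas is familiar from graphical models [see Geiger et al.\ (2006)] and from independence polynomials [see Radchenko and Rodriguez Villegas (2021)]. As the path shows, chordality is not sufficient here.

\subsection{Models with unknown coefficients}\label{sec42}

We now turn to the inverse polynomial models of Nelder (1966),
\begin{equation}\label{free}
\eta(c,\theta)=\frac1{D_\theta(c)},\qquad D_\theta(c)=\sum_{m\in\A}\theta_m c^m ,
\end{equation}
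in which all coefficients $\theta_m>0$ are unknown. The finite set $\A\subset\mathbb Z^d$ again contains $0$ and spans $\R^d$.

\begin{theorem}\label{thm5}
\begin{enumerate}
\item[(1)] If some element of $\A$ is not in the linear span of the others, model \eqref{free} is transformable at every $\theta$.
\item[(2)] Otherwise it is not transformable at any $\theta$ for which $D_\theta$ is irreducible as a real Laurent polynomial. For $d\ge2$ this covers Lebesgue almost all $\theta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor3}
The mixed inhibition model
\[
\eta=\frac{VS}{K_m(1+I/K_{ic})+S(1+I/K_{iu})}
\]
with four unknown parameters is transformable if and only if $K_{ic}=K_{iu}$.
\end{corollary}

\textbf{Proof.} After a regular reparametrisation, $1/\eta=\theta_0+\theta_1/S+\theta_2I+\theta_3I/S$. Each exponent lies in the span of the others. The polynomial is irreducible unless $\theta_0\theta_3=\theta_1\theta_2$, which means $K_{ic}=K_{iu}$. In that case the variables in \eqref{cubic} give $f=xy(1,x,y,xy)^T$. \hfill$\Box$

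\bigskip

We do not treat rate laws with several terms in the numerator, such as partial inhibition. For $d\ge3$ and arbitrary $\A$, Theorem \ref{thm1} gives a criterion but no explicit list.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bogacka, B., Patan, M., Johnson, P.~J., Youdim, K. and Atkinson, A.~C. (2011). Optimum design of experiments for enzyme inhibition kinetic models. \emph{J. Biopharm. Statist.} 21, 555--572.

Brown, L.~D. (1986). \emph{Fundamentals of Statistical Exponential Families}. IMS, Hayward.

Chen, P.-Y., Chen, R.-B., Tung, H.-C. and Wong, W.~K. (2017). Standardized maximin $D$-optimal designs for enzyme kinetic inhibition models. \emph{Chemom. Intell. Lab. Syst.} 169.

Clarke, P. and Cox, D.~A. (2020). Moment maps, strict linear precision, and maximum likelihood degree one. \emph{Adv. Math.} 370. arXiv:1810.03672.

Dette, H., Liu, X. and Yue, R.-X. (2020). Design admissibility and de la Garza phenomenon in multi-factor experiments. arXiv:2003.09493.

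Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. \emph{Ann. Statist.} 34.

Graf von Bothmer, H.-C., Ranestad, K. and Sottile, F. (2010). Linear precision for toric surface patches. \emph{Found. Comput. Math.} 10.

Huh, J. (2014). Varieties with maximum likelihood degree one. \emph{J. Algebr. Stat.} 5. arXiv:1301.2732.

Jouanolou, J.-P. (1983). \emph{Th\'eor\`emes de Bertini et applications}. Birkh\"auser, Boston.

Kapranov, M.~M. (1991). A characterization of $A$-discriminantal hypersurfaces in terms of the logarithmic Gauss map. \emph{Math. Ann.} 290.

Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.

Nelder, J.~A. (1966). Inverse polynomials, a useful group of multi-factor response functions. \emph{Biometrics} 22.

Radchenko, D. and Rodriguez Villegas, F. (2021). Independence polynomials and hypergeometric series. \emph{Bull. Lond. Math. Soc.} 53.

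Schorning, K., Dette, H., Kettelhake, K. and M\"oller, T. (2017). Optimal designs for enzyme inhibition kinetic models. arXiv:1709.04952.

Segel, I.~H. (1993). \emph{Enzyme Kinetics}. Wiley, New York.

Van Houdt, B. (2017). Explicit back-off rates for achieving target throughputs in CSMA/CA networks. \emph{IEEE/ACM Trans. Netw.} 25.

Winter, M. and Baumbach, T. (2026). Rational barycentric coordinates and low degree adjoints. arXiv:2611.02110.

}

\section{Appendix: Proofs}\label{sec5}

\subsection{Proof of Theorem \ref{thm1}}

Since $0$ lies in the closure of the convex set $\Omega$, we have $s\nu\in\Omega$ for $\nu\in\Omega$ and $0<s\le1$. The following lemma shows that along these rays the cell $g$ controls all other cells.

\begin{lemma}\label{lem1}
Suppose that $g^n$ is a rational function of $\mu$ for some integer $n\ge1$. Then $g=C\prod_{j=1}^r h_j^{b_j}$, where $h_j(\mu)=1-a_j^T\mu$, the $a_j\in\R^d$ are distinct and non-zero, and the $b_j$ are non-zero integers. With $\ell_j=b_jh_j$ and $\beta=\sum_jb_j$ the following statements hold.
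\begin{enumerate}
\item[(a)] $h_j>0$ on $\Omega$, and $\ell_j(m)$ is an integer for all $m\in\A$.
\item[(b)] For $\nu\in\Omega$ there are constants $C_m(\nu)>0$ such that
\begin{equation}\label{ray}
p_m(s\nu)=C_m(\nu)\,s^{\beta-\sum_j\ell_j(m)}\prod_jh_j(s\nu)^{\ell_j(m)},\qquad 0<s\le1 .
\end{equation}
\item[(c)] $\beta\ge1$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Write $g^n$ as a constant times $\prod_jQ_j^{nb_j}$, with pairwise non-proportional irreducible complex polynomials $Q_j$ and non-zero rational numbers $b_j$. We have $\nabla_\mu\log p_m=\Sigma^{-1}(m-\mu)$, and in particular
\begin{equation}\label{dg}
\nabla_\mu\log g=-\Sigma^{-1}\mu .
\end{equation}
As $\Sigma$ is symmetric, $\mu^T\nabla_\mu\log p_m=(\mu-m)^T\nabla_\mu\log g$. For $\nu\in\Omega$ with $\prod_jQ_j(\nu)\ne0$ this gives
\begin{equation}\label{logder}
\frac{d}{ds}\log p_m(s\nu)=\sum_jb_j\frac{(s\nu-m)^T\nabla Q_j(s\nu)}{s\,Q_j(s\nu)} .
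\end{equation}

\emph{Step 1: $p_m(s\nu)$ is a rational function of $s$.} Non-zero functions $F_1,\ldots,F_N$ with rational logarithmic derivatives and pairwise non-rational quotients cannot sum to zero. Indeed, dividing by $F_N$ and differentiating produces a relation of the same kind with $N-1$ summands, and $N=1$ is absurd.

Now collect the summands of $\sum_mp_m(s\nu)-1=0$ into groups within which all quotients are rational. Each non-zero group sum has a rational logarithmic derivative by \eqref{logder}, so all group sums vanish. But a group not containing the summand $-1$ has a positive sum. Hence there is only one group, which proves the claim. Consequently \eqref{logder} has only simple poles, with integer residues.

\emph{Step 2: non-homogeneous factors are linear.} If $Q_j$ is not homogeneous, it does not divide $z^T\nabla Q_j(z)\prod_{i\ne j}Q_i(z)$. The common zeros of these two polynomials therefore have dimension at most $d-2$. So for $\nu$ outside a proper algebraic set, $Q_j(s\nu)$ has a simple complex root $s_0\neq0$ which is not a root of any other $Q_i(s\nu)$. With $z=s_0\nu$, the residue of \eqref{logder} at $s_0$ is
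\[
b_j\big(1-m^Ta(z)\big),\qquad a(z)=\frac{\nabla Q_j(z)}{z^T\nabla Q_j(z)} .
\]
Let $\nu$ vary in a small real ball, so that $z$ varies continuously. The residues are integers and $\A$ spans $\R^d$, so $a(z)$ is a constant real vector $a_j$. Since $a_j^Tz=1$, we have $z=\nu/a_j^T\nu$. Thus $Q_j$ vanishes on an open part of the real hyperplane $a_j^Tz=1$, and we may take $Q_j=h_j$. The residues are the numbers $\ell_j(m)$, among them $\ell_j(0)=b_j$.

\emph{Step 3: there are no homogeneous factors.} By Step 2, the coefficient of $s^{-2}$ in the expansion of \eqref{logder} at $0$ is $-m^T\sum b_j\nabla Q_j(\nu)/Q_j(\nu)$, where the sum runs over the homogeneous $Q_j$. It vanishes for all $m\in\A$ and almost all $\nu$. The product of the corresponding $Q_j^{nb_j}$ is therefore constant, and hence empty.

\emph{Step 4: conclusion.} If $h_j$ had a zero in $\Omega$, it would have one at which no other $h_i$ vanishes. This is impossible because $0<g<\infty$. As $h_j(0)=1$, (a) follows. The right-hand side of \eqref{logder} now equals
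\[
\sum_j\Big(\frac{b_j}{s}-\frac{\ell_j(m)}{s\,h_j(s\nu)}\Big)
=\frac{\beta-\sum_j\ell_j(m)}{s}+\sum_j\ell_j(m)\frac{d}{ds}\log h_j(s\nu),
\]
which proves (b). If all $a_j^T\nu\ne0$, the rational functions \eqref{ray} are $O(s^\beta)$ as $s\to\infty$. The identity $\sum_m m\,p_m(s\nu)=s\nu$ then gives (c). \hfill$\Box$

\bigskip

We now prove the theorem. Assume \eqref{def}. By \eqref{grad}, the components of $f(\psi(c))$ are $gq_0(\mu),\ldots,gq_d(\mu)$ for a basis $q_0,\ldots,q_d$ of the affine functions. Shrink $\mathcal U$ so that none of them vanishes. The $d+1$ exponent vectors of $f$ satisfy a non-trivial integer relation. Hence $\prod_j(gq_j)^{n_j}=1$ on $\mathcal U$, with integers $n_j$ not all zero.

Put $n=\sum_jn_j$. If $n=0$, unique factorisation gives $n_j=0$ for every non-constant $q_j$. At most one $q_j$ is constant, so all $n_j$ would vanish. We may thus assume $n\geq 1$, and analytic continuation gives $g^n=\prod_jq_j^{-n_j}$ on $\Omega$.

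Lemma \ref{lem1} applies, and its functions $h_j$ are multiples of distinct $q_j$. If no $q_j$ were constant, we would have $\beta=-\sum_jn_j/n=-1$, contrary to (c). So one $q_j$ is constant, which is the last assertion of the theorem. The linear parts of the other $q_j$ are then linearly independent, which proves \eqref{prod}.

Conversely, assume \eqref{prod}. By Lemma \ref{lem1}, $h_j>0$ on $\Omega$ and $\beta\ge1$. Complete $a_1,\ldots,a_r$ to a basis by vectors so short that $h_j=1-a_j^T\mu>0$ on $\Omega$, and put $b_j=0$ for $j>r$. The vector \eqref{grad} is a non-singular linear image of $(h^b,h^{b+e_1},\ldots,h^{b+e_d})^T$. With $N=\max_j|b_j|$, define $x\in(0,\infty)^d$ by
\[
h_1=x_1(x_2\cdots x_d)^N,\qquad h_j=h_1x_j\quad(j\ge2).
\]
This substitution is a diffeomorphism of the positive orthant. Since $\beta\ge1$, it turns all $d+1$ functions into monomials with non-negative exponents. \hfill$\Box$

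\subsection{Proof of Theorem \ref{thm2}}\label{sec52}

Assume first only the hypothesis of Lemma \ref{lem1}. Let $Z$ be a random vector with distribution $(p_m)$ and put $L_j=\ell_j(Z)$, so that $\E L_j=\ell_j(\mu)$. Writing $\ell_j$ for $\ell_j(\mu)$, define the symmetric matrix $R=R(\mu)$ by
\begin{equation}\label{R}
R_{ij}=\frac{\delta_{ij}\ell_i-\mathrm{Cov}(L_i,L_j)}{\ell_i\ell_j}
=1-\frac{\E[L_iL_j-\delta_{ij}L_i]}{\ell_i\ell_j}.
\end{equation}
The commuting derivatives $\partial_k=-b_ka_k^T\nabla_t$ satisfy $\partial_kp_m=p_m(\ell_k(m)-\ell_k)$. Therefore
\begin{equation}\label{sys}
\partial_k\ell_i=\mathrm{Cov}(L_i,L_k)=\ell_i(\delta_{ik}-R_{ik}\ell_k).
\end{equation}
Let $B=\mathrm{diag}(b_1,\ldots,b_r)$ and let $\one$ denote a vector of ones. Call $\nu\in\Omega$ \emph{generic} if the numbers $a_j^T\nu$ are distinct and non-zero.

\begin{lemma}\label{lem2}
\begin{enumerate}
\item[(a)] $Rb=\one$.
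\item[(b)] $\ell_k^{-1}\partial_kR_{ij}+R_{ik}R_{jk}=\ell_j^{-1}\partial_jR_{ik}+R_{ij}R_{jk}$ for all $i,j,k$.
\item[(c)] Along every ray $\mu=s\nu$ we have $s\,dR/ds=RBR-R$.
\item[(d)] For generic $\nu$, $R(s\nu)$ is rational in $s$, and its finite poles are among the points $1/a_j^T\nu$ with $b_j<0$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Since $g=p_0$, we have $\partial_k\log g=b_k-\ell_k$. The product formula for $g$ and \eqref{sys} give $\partial_k\log g=b_k-\ell_k(Rb)_k$. This proves (a).

By \eqref{sys},
\[
-\partial_k\partial_j\log h_i=\ell_j\partial_kR_{ij}+R_{ij}\ell_j(\delta_{jk}-R_{jk}\ell_k).
\]
This expression is symmetric in $j$ and $k$, and division by $\ell_j\ell_k$ yields (b).

Along a ray, \eqref{dg} shows that $s\,dt/ds=\Sigma^{-1}\mu=\sum_kb_ka_k/h_k$. Hence $s\,d/ds=-\sum_kb_k\ell_k^{-1}\partial_k$. Multiply (b) by $b_k$ and sum over $k$. By (a) the result is $-s\,dR_{ij}/ds+(RBR)_{ij}=R_{ij}$, which is (c).

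By \eqref{ray} and \eqref{R}, $R(s\nu)$ is rational, with finite poles at most at $0$ and at the points $s_j=1/a_j^T\nu$. It is bounded as $s\downarrow0$, because $0\le p_m\le1$ and $\ell_j\to b_j$. If $b_j>0$, then $\ell_j(m)$ is a non-negative integer and $p_m(s\nu)$ vanishes to this order at $s_j$. So $\E[L_iL_j]$ vanishes at $s_j$, and $\E[L_j(L_j-1)]$ vanishes there at least to second order. Thus $s_j$ is not a pole of \eqref{R}. \hfill$\Box$

\bigskip

Now let $g$ be a polynomial in $\mu$, so that all $b_j>0$.

\emph{Step 1: $R$ is constant.} For generic $\nu$, $R(s\nu)$ is a polynomial in $s$ by (d). Suppose it has degree $e\ge1$, with real symmetric leading coefficient $R_e$. The coefficient of $s^{2e}$ in (c) gives $R_eBR_e=0$. As $B$ is positive definite, $R_e=0$, a contradiction. Hence $R(\nu)=\lim_{s\downarrow0}R(s\nu)$.

This limit does not depend on $\nu$. To see this, recall that $p(\mu)$ minimises the continuous, strictly convex function $\phi(p)=\sum_mp_m\log(p_m/w_m)$ among distributions on $\A$ with mean $\mu$. Let $p^*$ be the minimiser for mean $0$. Then
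\[
\phi(p(s\nu))\le\phi\big((1-s)p^*+s\,p(\nu)\big),
\]
so every limit point of $p(s\nu)$ as $s\downarrow0$ equals $p^*$. By \eqref{R} and continuity, $R$ is constant on $\Omega$.

\emph{Step 2: the distribution of $L$.} Part (b) now reads $R_{jk}(R_{ik}-R_{ij})=0$. So columns $j$ and $k$ are equal whenever $R_{jk}\ne0$. Divide the indices into classes $G$ of equal columns. Then $R$ vanishes between classes and is constant within each class. By (a) this constant is $1/k_G$, where $k_G=\sum_{j\in G}b_j$.

Put $x_j=\ell_j/k_G$ for $j\in G$, and $y_G=1-\sum_{j\in G}x_j$. For $i,k\in G$, \eqref{sys} gives $\partial_kx_i=x_i(\delta_{ik}-x_k)$ and $\partial_ky_G=-x_ky_G$. For $k\notin G$ both derivatives vanish. Hence, for $i,j\in G$ and all $k$,
\begin{equation}\label{ratio}
\partial_k\frac{x_i}{x_j}=(\delta_{ik}-\delta_{jk})\frac{x_i}{x_j},\qquad
\partial_k\frac{y_G}{x_j}=-\delta_{jk}\frac{y_G}{x_j}.
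\end{equation}
For $z$ near $\one$, shifting $t$ by $-\sum_kb_ka_k\log z_k$ reweights the distribution of $Z$ by $z^L$. By \eqref{ratio} the shift replaces $x_j$ by $x_jz_j/(y_G+\sum_{i\in G}x_iz_i)$. The reweighted mean of $L_j$ is $\partial\log\E z^L/\partial\log z_j$, and integration gives the polynomial identity
\begin{equation}\label{pgf}
\E z^L=\prod_G\Big(y_G+\sum_{j\in G}x_jz_j\Big)^{k_G}.
\end{equation}

\emph{Step 3: the states.} Note that $g$ is proportional to $\prod_jx_j^{b_j}$. For $i,j\in G$, \eqref{pgf} shows that $x_i/x_j$ and $y_G/x_j$ are positive constant multiples of
\[
\mathbb P(L=b-e_j+e_i)/g\qquad\text{and}\qquad\mathbb P(L=b-e_j)/g .
\]
Both quotients are partial sums of $D$. Thus $y_G/x_j$ is a possibly empty sum of terms. The function $x_i/x_j$ and its reciprocal are both sums of terms, so each is a single term.

Fix one index $j(G)$ in each class. Take as states the indices $i\in G$, with $M_i=x_i/x_{j(G)}$, together with the terms of $y_G/x_{j(G)}$, for which we set $b_\sigma=0$. These terms sum to $1/x_{j(G)}$, so $g$ has the required form. By \eqref{ratio}, $-b_ka_k^Tm_\sigma=\delta_{\sigma k}-\delta_{j(G)k}$ for every state $\sigma$ of class $G$. Multiplying a relation as in (I) by $-b_ka_k^T$ therefore gives $\lambda_k=0$.

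\emph{The converse.} If $g$ is proportional to $\prod_\sigma x_\sigma^{b_\sigma}$, then
\[
\mu=-\nabla_t\log g=\sum_G\sum_{\sigma\in G}(k_Gx_\sigma-b_\sigma)m_\sigma .
\]
The coefficients sum to zero in each class. By (I), those with $b_\sigma>0$ are linear functions of $\mu$. Hence $g$ is a polynomial in $\mu$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm3}}

For sufficiency use the variables in \eqref{table}. In each row $g$ is proportional to the first component of $f$. In (i), if the line is $a^Tm=1$, then $a^T\mu=k(1-x)$. In the other cases $\mu$ is a non-singular linear image of the gradient of $\log D$ with respect to $(\log U,\log W)$. This gradient equals
\[
\big(k(1-x),\,l(1-y)\big),\qquad \big((k+l)y-l,\,(k+l)(1-x-y)\big),\qquad \big(nky(1-x),\,k(1-y)\big)
\]
in (ii), (iii) and (iv), respectively. The claim follows from \eqref{grad}.

For necessity we start from \eqref{prod}, where $r\le2$ and $\beta\ge1$.

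\emph{Case 1: all $b_j>0$.} We use Section \ref{sec52}. If $r=1$, then $1/x_1=1+H$ with $H=y_G/x_1$. By \eqref{ratio} the exponents of $H$ satisfy $b_1a_1^Tm=1$, which gives (i).

If $r=2$, no $y_G$ vanishes identically, because $1,h_1,h_2$ are linearly independent. As $a_1,a_2$ form a basis, \eqref{ratio} determines the exponent of each ratio, so each ratio is a single term. Two classes give (ii) with $U=1/x_1-1$ and $W=1/x_2-1$. One class gives (iii) with $U=x_2/x_1$ and $W=y_G/x_1$. In both cases the exponents of $U$ and $W$ are independent by \eqref{ratio}.

\emph{Case 2: $r=2$ and $b_1>0>b_2$.} By Lemma \ref{lem2}(a), $RB$ has the eigenvalue $1$. Let $\kappa=\mathrm{tr}(RB)-1$ be the other one. Solving $Rb=\one$ gives
\begin{equation}\label{R2}
R_{12}=\frac{1-\kappa}{\beta},\qquad b_1R_{11}=\frac{b_1+b_2\kappa}{\beta},\qquad b_2R_{22}=\frac{b_2+b_1\kappa}{\beta}.
\end{equation}
Multiplying Lemma \ref{lem2}(c) by $B$ and taking traces yields $s\,d\kappa/ds=\kappa^2-\kappa$. On each ray, therefore, $\kappa=0$ or $\kappa=1/(1-\lambda s)$ for a constant $\lambda$. On generic rays, Lemma \ref{lem2}(d) forces $\lambda\in\{0,a_2^T\nu\}$. Thus $\kappa(\kappa-1)(\kappa h_2-1)=0$ on $\Omega$, and by analyticity one of the three factors vanishes identically.

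If $\kappa=0$, then \eqref{sys} gives $\mathrm{Var}(L_2)=\ell_2-\ell_2^2/\beta$. This is negative because $\ell_2<0$, which is impossible.

If $\kappa=1$, then $\partial_2h_2=h_2(1-h_2)$ and $0<\mathrm{Var}(L_2)=b_2h_2(1-h_2)$, so $h_2>1$. The function $F=1-1/h_2$ then takes values in $(0,1)$ and satisfies $\partial_2F=-F$ for all $t\in\R^2$. This is impossible too.

Hence $\kappa=1/h_2$. Put $x=h_1/h_2$, $y=h_2$ and $n=b_1/\beta>1$. From \eqref{sys} and \eqref{R2} we obtain
\[
\partial_1\log x=1-x,\quad \partial_2\log x=0,\quad \partial_1\log y=nx(1-y),\quad \partial_2\log y=(1-n)(1-y).
\]
The functions $U=1/x-1$ and $W=(1/y-1)x^{-n}$ do not vanish identically and satisfy
\[
\partial_1U=-U,\qquad\partial_2U=0,\qquad\partial_1W=-nW,\qquad\partial_2W=(n-1)W .
\]
They are therefore non-zero multiples of powers of $u$ with linearly independent exponents. Both multiples are positive, since $1+U=1/x$ and $(1+U)^n+W=x^{-n}/y$ are positive for all $t$. Finally, $D$ is proportional to
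\[
x^{-b_1}y^{-\beta}=\big((1+U)^n+W\big)^\beta .
\]
As $D$ is a finite sum of terms, the coefficient $\beta(1+U)^n$ of $W^{\beta-1}$ is a finite sum of powers of $U$. By the binomial series $n$ is an integer, and we obtain (iv). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm4}}

Write $\mu_J=\sum_{i\in J}\mu_i$, and similarly for other vectors. First let $D=I_\Gamma$ with $\Gamma$ chordal. We recall the derivation of the known formulas [see, for example, Van Houdt (2017)]
\begin{equation}\label{chordal}
g=\prod_J(1-\mu_J)^{b_J},\qquad u_i=\mu_i\prod_{J\ni i}(1-\mu_J)^{-b_J}.
\end{equation}
Generate the coordinates of $m$ in the order of the vertices. Set $m_i=1$ with probability $q_i$ if $m_{N_i}=0$, and $m_i=0$ otherwise. An independent set then has probability $\prod_iq_i^{m_i}(1-q_i)^{1-m_i-m_{N_i}}$. This equals $g\,u^m$ with
\[
g=\prod_i(1-q_i),\qquad u_i=\frac{q_i}{1-q_i}\prod_{j:\,i\in N_j}\frac1{1-q_j}.
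\]
Substituting $q_i=\mu_i/(1-\mu_{N_i})$ proves \eqref{chordal} for all small positive $\mu$, and hence on $\Omega$. By Theorem \ref{thm1} and unique factorisation, the model is transformable exactly when the stated indicator vectors are independent.

It remains to show that transformability forces $D=I_\Gamma$ with $\Gamma$ chordal. By \eqref{single}, $\mu=u+O(|u|^2)$ near $u=0$, so $u_i(s\nu)/s\to\nu_i$ as $s\downarrow0$. Applying \eqref{ray} to $u_i=p_{e_i}/p_0$ therefore gives $u_i=\mu_i\prod_jh_j(\mu)^{\ell_j(e_i)-b_j}$. In particular:
\begin{itemize}
\item[(P)] There is a rational map $\Phi$, regular at $0$, with $\Phi(\mu(u))=u$.
\end{itemize}
Property (P) persists when variables are set to zero. It also implies that $u=0$ is the only point of $\mathbb C^d$ with $D(u)\ne0$ and $\mu(u)=0$. We prove by induction on $d$ that (P) implies the assertion.

The case $d=1$ is trivial. For $d=2$ we have $D=1+u_1+u_2+\gamma u_1u_2$. If $\gamma\notin\{0,1\}$, then $\mu=0$ and $D\ne0$ at $u_1=u_2=-1/\gamma$, which is excluded. For $d\ge3$, the induction hypothesis shows that $D=I_\Gamma+\gamma u_1\cdots u_d$ for some real $\gamma$, and that all proper induced subgraphs of $\Gamma$ are chordal.

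Suppose that $\Gamma$ is not chordal. Then it is a cycle of length $d\ge4$, and
\[
\varphi(z)=D(z,\ldots,z)=1+dz+\tfrac12d(d-3)z^2+\cdots
\]
has degree $e\ge\lfloor d/2\rfloor>d/3$. By cyclic symmetry, $\mu_i(z,\ldots,z)=z\varphi'(z)/(d\varphi(z))$. Since $\varphi'(0)\ne0$, (P) implies that every root of $\varphi'$ is a root of $\varphi$. Counting multiplicities, $\varphi$ has only one distinct root, so $\varphi=(1+dz/e)^e$. The coefficient of $z^2$ now gives $e=d/3$, a contradiction.

So $\Gamma$ is chordal. Suppose that $\gamma\ne0$. Let $u(\nu)$ be the rational map in \eqref{chordal}, with $\nu$ in place of $\mu$, and put
\[
\rho(\nu)=\frac{u_1\cdots u_d}{I_\Gamma(u)}=\nu_1\cdots\nu_d\prod_J(1-\nu_J)^{b_J(1-|J|)} .
\]
At $u(\nu)$ the saturations of $D$ are
\[
\frac{\nu+\gamma\rho(\nu)\one}{1+\gamma\rho(\nu)}=\one+\frac{\nu-\one}{1+\gamma\rho(\nu)} .
\]
By (P) this map of $\nu$ has a rational left inverse, so it is injective outside a proper algebraic subset of $\mathbb C^d$. It preserves each line $\one+\tau v$ and acts on it by $\tau\mapsto\tau/(1+\gamma\rho(\one+\tau v))$. For almost all $v$ this function must have degree one, so $\rho(\one+\tau v)$ has degree at most two.

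However, for almost all $v$ the function $\rho(\one+\tau v)$ has the $d\ge3$ distinct zeros $\tau=-1/v_i$. Indeed, the factors with $|J|\ge2$ do not vanish at these points, and those with $|J|=1$ have exponent $0$. This contradiction shows that $\gamma=0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm5}}

Write $D=D_\theta$. The components of the gradient are $-c^m/D^2$, $m\in\A$.

\textbf{(1)} Let $m^*$ lie outside the span of the other exponents. These generate a lattice of rank $d-1$. So the $c^m$ with $m\ne m^*$ are products of integer powers of $d-1$ Laurent monomials $x_1,\ldots,x_{d-1}$. A non-singular linear map replaces the component $c^{m^*}/D^2$ by $1/D$. Define $x_d$ by $1/D=x_d(x_1\cdots x_{d-1})^N$. For large $N$ all components are monomials in $x_1,\ldots,x_d$.

\textbf{(2)} Let $D$ be irreducible and assume \eqref{def}. The components of $f(\psi(c))$ are $F_j/D^2$, where $F_1,\ldots,F_p$ is a basis of $\mathcal W=\mathrm{span}\{c^m:m\in\A\}$. Every integer relation between the exponent vectors of $f$ gives a multiplicative relation between these rational functions. Hence they generate a multiplicative group $\mathcal G$ of rank at most $d$.

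Newton polytopes add under multiplication, so an element of $\mathcal W$ divisible by $D$ is a constant multiple of $D$. The exponent of the prime $D$ is therefore a non-zero homomorphism $\mathcal G\to\mathbb Z$, and its kernel $\mathcal G_0$ has rank at most $d-1$. On some open set of points $c$, the gradients of the elements of $\mathcal G_0$ thus span at most $d-1$ dimensions.

If no $F_j$ were proportional to $D$, all ratios $F_j/F_1$ would belong to $\mathcal G_0$. Each $c^m=c^m/c^0$ is a rational function of these ratios, and the gradients of the $c^m$ span $\R^d$, a contradiction. So let $F_1$ be proportional to $D$. For $j\ge2$, $F_j$ is then proportional to $(F_j/D^2)(F_1/D^2)^{-2}\in\mathcal G_0$.

Consequently, for each $c$ in an open set there is a vector $v(c)\ne0$ such that the functional $F\mapsto v(c)^T\nabla_{\log c}F(c)$ on $\mathcal W$ annihilates $F_2,\ldots,F_p$. It is non-zero because $\A$ spans $\R^d$. After scaling $v(c)$ it is therefore independent of $c$. Denoting its value on the monomial with exponent $m$ by $\varepsilon_m$, we have
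\[
m^Tv(c)=\varepsilon_mc^{-m},\qquad m\in\A .
\]
Choose $m^*$ with $\varepsilon_{m^*}\ne0$. Any relation $\sum_m\lambda_mm=0$ gives $\sum_m\lambda_m\varepsilon_mc^{-m}=0$ on an open set, and so $\lambda_{m^*}=0$. Thus $m^*$ is not in the span of the other exponents, contrary to the assumption of (2).

The last assertion follows from Bertini's theorem [see Jouanolou (1983), Th\'eor\`eme 6.3]: if a morphism from an irreducible reduced complex variety to affine space has an image of dimension at least two, the preimage of a general affine hyperplane is irreducible and reduced. Apply it to $c\mapsto(c^m)_{m\in\A\setminus\{0\}}$ on $(\mathbb C\setminus\{0\})^d$, whose image has dimension $d$. For $d\ge2$ it shows that $D_\theta$ is irreducible for all $\theta$ outside a proper algebraic set. \hfill$\Box$

\end{document}
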